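# Hash Property and Converse Theorems for Linear and Semidefinite Programming Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves converse theorems for maximum-likelihood and minimum-entropy decoders that optimize over a convex relaxation of a code. The channel is any discrete memoryless channel with positive transition probabilities and distinct rows. The relaxation is any linear or semidefinite program of subexponential size, and decoding succeeds only if the transmitted word is an optimum. It is shown that no sequence of codes with minimum distance proportional to the block length approaches capacity under such a decoder. The codes need not be linear. It follows that these decoders miss the sphere-packing exponent at every positive rate below capacity, whatever the code. It also follows that they miss the Slepian–Wolf limit, under the same regularity assumption, for every ensemble with the hash property. Each loss is a positive constant, for which no explicit value is obtained.

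## I. Introduction

Muramatsu and Miyake identified in [1] a collision condition on an ensemble of functions, called the hash property, from which many coding theorems follow. In [2] they derived from it universal source and channel codes based on sparse matrices. Their decoder minimizes empirical entropy over a coset, and their error bounds contain the random coding exponent. For implementation they point to linear programming (LP) [3], [4], where the coset is replaced by a polytope with a short description.

The theorems of [2], however, concern exact minimization. This leaves the question of whether some short linear or semidefinite program (SDP) retains the rate and the exponent. We answer it negatively for channels with positive entries and distinct rows, and for the corresponding sources. For programs of subexponential size, with auxiliary variables allowed, we prove the following.

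- A fixed positive relative distance forces a fixed gap to capacity (Theorem 1).
- No code attains the sphere-packing exponent at a positive rate below capacity (Theorem 2).
- No linear source code with a translation-invariant relaxation attains the optimal source coding exponent (Theorem 3).
- No ensemble with the hash property approaches the Slepian–Wolf limit (Theorem 4).

Feldman and Stein [5] proved that LP decoding of expander codes achieves the capacity of the binary symmetric channel. The distance assumption in Theorem 1 is therefore necessary. It was asked in [4], [6] whether tighter relaxations can bring LP decoding to the information-theoretic limit. The closest earlier converse is that of Ghazi and Lee [7], which treats the Sherali–Adams and Lasserre hierarchies for random regular LDPC codes. Their bound is explicit, whereas Theorem 1 covers every code of linear distance and every relaxation of subexponential size. A similar conflict between distance and threshold is known for iterative decoding of standard LDPC ensembles [8].

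Our proof uses several earlier ideas. Lower bounds for general SDPs through low-degree squares are due to Lee, Raghavendra and Steurer [9]. Exponential bounds have recently been obtained in [10]–[12], and [11] works with noise-smoothed functions. Lemma 4 is a statement of the same kind, proved here in the form we need. Lemma 5 truncates a planted distribution. This is pseudocalibration [13], which was applied to general LPs in [14].

These tools apply to nearly orthogonal families of words, and a code of small relative distance is far from such a family. The main new step, Lemma 1, passes repeatedly to smaller clusters of nearly optimal codewords. It uses a pinning argument in the spirit of [15].

The theorems do not cover decoders that round or post-process a fractional optimum, and they are not lower bounds on running time. Indeed, subexponential-time list decoding of LDPC codes up to capacity has been announced in [16].

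## II. Definitions and Notations

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, $|\mathcal X|\ge2$, and logarithms are natural. Entropy, divergence and types are as in [17]. The type class of $U$ is $\mathcal T_U$. The mutual information of an input distribution $U$ and a channel $W$ is $I(U,W)$, and $\mathrm{Cap}(W)\equiv\max_U I(U,W)$. A code is a set $\mathcal C\subset\mathcal X^n$ with equiprobable words, and its rate is $n^{-1}\log|\mathcal C|$.

We call $W$ *regular* if every $W(b|a)$ is positive and the rows $W(\cdot|a)$ are distinct.

Let $\Delta$ be the set of distributions on $\mathcal X$. We identify letters with point masses, so that $\mathcal X^n\subset\Delta^n$. For $v\in\Delta^n$ and $y\in\mathcal Y^n$, let
$$\nu_{vy}(a,b)\equiv\frac1n\sum_{i:y_i=b}v_i(a).$$
The marginal $\nu_v$, the conditional distribution $\nu_{y|v}$, and the entropies $H(v)$, $H(v|y)$, $H(y|v)$ are those of $\nu_{vy}$. The log-likelihood is
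$$\ell_W(v,y)\equiv\sum_{i,a}v_i(a)\log W(y_i|a)=-n\left[H(y|v)+D(\nu_{y|v}\|W|\nu_v)\right].\tag{1}$$

The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M(i,j)=\operatorname{tr}\mathsf A(i)\mathsf B(j)$ for real positive semidefinite $r\times r$ matrices $\mathsf A(i),\mathsf B(j)$. It is subadditive. It does not increase when rows are replaced by nonnegative combinations of rows.

## III. Hash Property and Relaxed Decoders

Let $(\mathcal A,p_A)$ be an ensemble of functions on $\mathcal X^n$ with common image $\mathrm{Im}\mathcal A$, and let $\mathcal C_A(c)\equiv\{x:Ax=c\}$. We use only one consequence of the $(\boldsymbol\alpha,\boldsymbol\beta)$-hash property [2, Lemma 2]. For $x\notin\mathcal T\subset\mathcal X^n$,
$$p_A(\{A:\mathcal T\cap\mathcal C_A(Ax)\ne\emptyset\})\le\frac{|\mathcal T|\alpha(n)}{|\mathrm{Im}\mathcal A|}+\beta(n),\tag{2}$$
where $\alpha(n)\to1$ and $\beta(n)\to0$.

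**Definition 1.** A *relaxation of $\mathcal C$ of size $r$* is a set $\mathcal P$ with $\mathcal C\subset\mathcal P\subset\Delta^n$ that is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices.

This includes LPs with $r$ inequalities and any number of equations and auxiliary variables. The program may depend on $\mathcal C$ in an arbitrary way.

**Definition 2.** A decoder $g$, which maps $y$ to a codeword or to a failure symbol, is *$(W,r)$-certified* if there is a relaxation $\mathcal P$ of size $r$ such that $g(y)=x\in\mathcal C$ implies
$$\ell_W(v,y)\le-nH(y|x)\quad\text{for all }v\in\mathcal P\text{ with }\nu_v=\nu_x.\tag{3}$$

This property passes to subcodes. In the following examples, ties are broken by an arbitrary fixed rule, and an output that is not a word of the code or coset is a failure.

**Example 1.** The *relaxed maximum-likelihood decoder* outputs a maximizer of $\ell_W(v,y)$ over $\mathcal P$. By (1), it is $(W,r)$-certified. It is also $(V,r)$-certified for every positive channel of the form
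$$V(b|a)=W(b|a)^s\phi(a)\psi(b),\qquad s>0,\tag{4}$$
because $\ell_V$ and $\ell_W$ order the points with a given $\nu_v$ in the same way.

**Example 2.** The *relaxed minimum-entropy decoder* outputs a minimizer of $H(v|y)$ over $\mathcal P$. If it outputs $x$ and $\nu_v=\nu_x$, then $H(y|v)\ge H(y|x)$. By (1), it is $(W,r)$-certified for every positive $W$.

**Example 3.** Let $\mathcal X$ be a finite field and $A$ a matrix. Let $\mathcal P$ be a relaxation of $\mathcal C_A(0)$ that is invariant under translation by codewords, as the polytope of [4] is. The *relaxed source decoder* $g_A(c)$ minimizes $H(v)$ over $u-\mathcal P$, where $u$ is any word of $\mathcal C_A(c)$.

Consider the channel decoder $g(y)\equiv y-g_A(Ay)$ for $\mathcal C_A(0)$, and a positive additive channel $W(b|a)=\mu(b-a)$. If $g(y)=x$, then every $v\in\mathcal P$ satisfies
$$\ell_W(v,y)\le-nH(y-v)\le-nH(y-x)\le-nH(y|x).$$
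Thus $g$ is $(W,r)$-certified for every such channel. Its error probability for each codeword equals that of $g_A$ for the source $\mu$.

## IV. Fixed-rate Channel Coding

**Theorem 1.** Let $W$ be regular and $\delta>0$. There is $\gamma>0$ such that the following holds for all sufficiently large $n$. Let $\mathcal C\subset\mathcal X^n$ have at least two words and minimum distance at least $\delta n$. Assume that either

(a) $\mathcal C\subset\mathcal T_U$ for some type $U$, and the rate is at least $I(U,W)-\gamma$; or

(b) the rate is at least $\mathrm{Cap}(W)-\gamma$.

Then every $(W,r)$-certified decoder with $r\le e^{\gamma n}$ is correct with probability at most $e^{-\gamma n}$.

**Remark 1.** No assumption is made on linearity, sparsity or dual distance. Positivity of $W$ cannot simply be dropped. On an erasure channel, every word consistent with the output is an optimum over $\Delta^n$, so the tie-breaking rule could do all the decoding.

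The next theorem has no assumption on the distance. Let
$$E_{\rm sp}(R)\equiv\max_U\min_{V:I(U,V)\le R}D(V\|W|U).$$

**Theorem 2.** Let $W$ be regular and $0<R<\mathrm{Cap}(W)$. There is $\gamma>0$ such that, for all sufficiently large $n$, every code of rate at least $R$ satisfies
$$\mathrm{Error}\ge e^{-n[E_{\rm sp}(R)-\gamma]}$$
under every relaxed maximum-likelihood or minimum-entropy decoder of size at most $e^{\gamma n}$.

**Remark 2.** Above the critical rate, $E_{\rm sp}$ is the reliability function [17]. At those rates, exact decoding attains an exponent that relaxed decoders of subexponential size cannot attain, even when the code is designed for the relaxation.

## V. Fixed-rate Lossless Source Coding

We first consider a memoryless source $X$ without side information. Let
$$E_X(R)\equiv\min_{\nu:H(\nu)\ge R}D(\nu\|\mu_X).$$

**Theorem 3.** Let $\mathcal X$ be a finite field. Assume that $\mu_X$ is positive and is not invariant under any nonzero translation. Let the decoder be that of Example 3.

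(a) For $H(X)<R<\log|\mathcal X|$, there is $\gamma>0$ such that, for all sufficiently large $n$,
$$\mathrm{Error}_X(A)\ge e^{-n[E_X(R)-\gamma]}$$
for every matrix with $|\mathrm{Im}A|\le e^{nR}$ and every invariant relaxation of size at most $e^{\gamma n}$.

(b) There is $\gamma>0$, depending only on $\mu_X$, with the following property. If an ensemble of matrices has the hash property and
$$H(X)\le n^{-1}\log|\mathrm{Im}\mathcal A|\le H(X)+\gamma,$$
then $\mathbb E_A[\mathrm{Error}_X(A)]\to1$ for every choice of invariant relaxations of size at most $e^{\gamma n}$.

**Remark 3.** Over a prime field, the assumption says that $\mu_X$ is positive and not uniform. On an interval of rates above $H(X)$, the function $E_X(R)$ coincides with the exponent $F_X(R)$ of [2, Theorem 1].

Next let the decoder observe $Ax$ and side information $y$. Here $A$ may be nonlinear, and each coset may have its own relaxation.

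**Theorem 4.** Let $(X,Y)$ be a memoryless source with $\mu_X$ positive and $\mu_{Y|X}$ regular. There is $\gamma>0$, depending only on $\mu_{XY}$, with the following property. Assume that an ensemble has the hash property and
$$H(X|Y)\le n^{-1}\log|\mathrm{Im}\mathcal A|\le H(X|Y)+\gamma.$$
If each coset $\mathcal C_A(c)$ is decoded by a $(\mu_{Y|X},r)$-certified decoder with $r\le e^{\gamma n}$, then $\mathbb E_A[\mathrm{Error}_{XY}(A)]\to1$.

**Remark 4.** By Example 2, this applies to every relaxation of size at most $e^{\gamma n}$ of the minimum-entropy decoder $g_A(c,y)$ of [2].

## VI. Proof of Theorems

### A. Proof of Theorem 1

Fix $\mathcal X$, $L\ge1$ and $\sigma>0$. A *system* consists of:

- a finite probability space $(\Omega,\pi)$ with full support;
- a function $z:\Omega\times\mathcal X\to[-L,L]$;
- a nonempty set $\mathcal Z\subset\mathcal X^\Omega$ of words, with offsets $s_0(x)\in\mathbb R$;
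- a real function $h$ of finite multisets $J$ of elements of $\Omega$;
- a sample size $t$.

We write $z_x(\omega)\equiv z(\omega,x(\omega))$ and $s(x,J)\equiv s_0(x)+\sum_{\omega\in J}z_x(\omega)$. We call $h(J)-s(x,J)$ the *deficit* of $x$. The following conditions are required.

- **(S1)** $\operatorname{Var}_\pi(z_x-z_{x'})\ge\sigma$ for distinct $x,x'\in\mathcal Z$.
- **(S2)** Adding one element to $J$ changes $h$ by at most $L$, and $h(J)\ge\log\sum_xe^{s(x,J)}$.
- **(S3)** The matrix of deficits has psd rank at most $r$.

These conditions survive restriction of $\mathcal Z$. They also survive fixing some samples, that is, replacing $J$ by $J_0+J$ for a fixed $J_0$.

Let $J$ consist of $t$ independent samples from $\pi$, and let $\bar s(x)\equiv\mathbb Es(x,J)$. Define
$$\mathrm{gap}\equiv\mathbb E\left[h(J)-\max_xs(x,J)\right],\qquad \mathrm{drift}\equiv\mathbb Eh(J)-\max_x\bar s(x).$$
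A sequence of systems with the same $\mathcal X,L,\sigma$ is *tight* if
$$t\to\infty,\qquad\mathrm{gap}+\log r+\log|\Omega|=o(t),\qquad\liminf\mathrm{drift}/t>0.$$
The following lemma is proved in the Appendix.

**Lemma 1.** There is no tight sequence of systems.

Suppose that Theorem 1(a) fails. Then there is a sequence of codes $\mathcal C\subset\mathcal T_U$ with distance at least $\delta n$ and rate at least $I-o(1)$, where $I\equiv I(U,W)$. Their decoders have $\log r=o(n)$ and are correct with probability $e^{-o(n)}$. We construct a tight sequence.

Two words of type $U$ differ in $\delta n$ places, so $\max_aU(a)\le1-\delta/2$. Regularity gives $I\ge I_0>0$. By keeping the most reliable words, we may assume that $|\mathcal C|=e^{nI-o(n)}\le e^{nI}$. Let $Q\equiv UW$, $\iota(a,b)\equiv\log[W(b|a)/Q(b)]$ and $\iota(x,y)\equiv\sum_i\iota(x_i,y_i)$. Take $L\ge1$, depending only on $W$, with $|\iota(a,b)|\le L/2$.

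The event $D(\nu_{y|x}\|W|U)>\epsilon$ has probability at most $(n+1)^{|\mathcal X||\mathcal Y|}e^{-n\epsilon}$. Let $\epsilon\to0$ so slowly that this is less than half the probability of correct decoding. Define
$$\mathcal G\equiv\{y:g(y)\in\mathcal C,\ D(\nu_{y|g(y)}\|W|U)\le\epsilon\}.$$
Uniformly on $\mathcal G$ we have $\iota(g(y),y)=nI+o(n)$. Hence
$$Q^n(\mathcal G)\ge e^{-nI-o(n)}\sum_{x\in\mathcal C}W^n(\mathcal G\cap g^{-1}(x)|x)\ge e^{-o(n)}.\tag{5}$$
By (1), (3) and Lemma 2(a), applied to the section $\nu_v=U$ of $\mathcal P$, there is $\tau=nI+o(n)$ with $\tau\ge nI$ such that $\tau-\iota(x,y)$ has psd rank at most $r+1$ on $\mathcal G\times\mathcal C$.

For an array $\theta\in\mathbb R^{n\times\mathcal X}$, let $\theta(x)\equiv\sum_i\theta_i(x_i)$ and $\|\theta\|\equiv\sum_i\max_a|\theta_i(a)|$. Let $\theta^y_i(a)\equiv\iota(a,y_i)$, and define the 1-Lipschitz function
$$\Psi(\theta)\equiv\max\Big\{\tau+\min_{y\in\mathcal G}\|\theta-\theta^y\|,\ \log\sum_{x\in\mathcal C}e^{\theta(x)}\Big\}.$$
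For the minimizing $y$, the difference $\Psi(\theta)-\theta(x)$ equals $\tau-\iota(x,y)$ plus a nonnegative combination of the indicators of $x_i=a$. Its psd rank is therefore at most $r+1+n|\mathcal X|$.

Let $Y\sim Q^n$. By (5) and (F1) in the Appendix, the expected Hamming distance from $Y$ to $\mathcal G$ is $o(n)$. Also $\mathbb E\sum_xe^{\iota(x,Y)}=|\mathcal C|\le e^{nI}$, so the positive part of $\log\sum_xe^{\iota(x,Y)}-nI$ has mean at most 1. It follows that
$$\mathbb E\Psi(\theta^Y)=nI+o(n),\qquad g_0\equiv\mathbb E\left[\Psi(\theta^Y)-\max_x\iota(x,Y)\right]=o(n).\tag{6}$$

Choose $t=o(n)$ with $g_0+\log r+\log n=o(t)$. For each $y$, define a system by
$$\Omega\equiv\{1,\dots,n\}\times\mathcal Y,\qquad\pi(i,b)\equiv Q(b)/n,\qquad x(i,b)\equiv x_i\quad(x\in\mathcal C),$$
$$z((i,b),a)\equiv\iota(a,b)-\iota(a,y_i),\qquad s_0(x)\equiv\iota(x,y),\qquad h(J)\equiv\Psi(\theta^{y,J}).$$
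Here $\theta^{y,J}$ is obtained from $\theta^y$ by adding $z((i,b),\cdot)$ to row $i$ for each $(i,b)\in J$. Conditions (S2) and (S3) have been checked. Condition (S1) holds because
$$\operatorname{Var}_\pi(z_x-z_{x'})\ge\delta\min_{a\ne a'}\operatorname{Var}_Q\log\frac{W(\cdot|a)}{W(\cdot|a')},$$
which is bounded away from zero by regularity.

Now let $y=Y$ be random. Overwrite $Y_i$ by $b$ for each sample $(i,b)$ in turn. The result $Y'$ has law $Q^n$. Only repeated positions make $\theta^{Y,J}$ differ from $\theta^{Y'}$, so
$$\mathbb E\|\theta^{Y,J}-\theta^{Y'}\|\le Lt^2/n=o(t).$$
Thus the gap has mean $o(t)$. Since $\sum_bQ(b)\iota(a,b)\le0$, we have $\bar s(x)\le(1-t/n)\Psi(\theta^Y)$. By (6), the drift has mean at least $tI_0-o(t)$.

We always have $\mathrm{drift}\le\mathrm{gap}+2Lt$. Hence the drift exceeds $tI_0/2$ with probability bounded away from zero. By Markov's inequality, some such $y$ also has gap $o(t)$. This contradicts Lemma 1 and proves (a).

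For (b), let $\gamma_0$ be the constant in (a), and put $\gamma\equiv\min\{\gamma_0,\mathrm{Cap}(W)\}/4$. Suppose that decoding is correct with probability above $e^{-\gamma n}$. Then the success probabilities of the codewords of some one type sum to at least $|\mathcal C|e^{-2\gamma n}$. This subcode has rate at least $\mathrm{Cap}(W)-3\gamma$ and success probability at least $e^{-2\gamma n}$, which contradicts (a). ∎

### B. Proof of Theorem 2

Put $E\equiv E_{\rm sp}(R)>0$, and suppose that the theorem fails. Keep the better half of each code and then its most frequent type. Along a subsequence we obtain codes of type $U_n\to U$, with rate at least $R-o(1)$, $\log r=o(n)$, and maximal error at most $e^{-n[E-o(1)]}$.

If two codewords are at distance $j$, one is decoded as the other with probability at least $(\min W)^j/2$. The minimum distance is therefore at least $\delta n$ for some fixed $\delta>0$.

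Let $V$ minimize $D(V\|W|U)$ subject to $I(U,V)\le R$, so that $D(V\|W|U)\le E$. Since $R>0$, Slater's condition holds, and $V$ minimizes $D(V\|W|U)+\rho I(U,V)$ for some finite $\rho\ge0$. If $\rho=0$, take $V=W$. Otherwise, the identity $I(U,V)=\min_QD(V\|Q|U)$ gives
$$V(b|a)\propto W(b|a)^sQ(b)^{1-s},\qquad s=1/(1+\rho),$$
where $Q$ maximizes $\sum_aU(a)\log\sum_bW(b|a)^sQ(b)^{1-s}$. This $Q$ is positive, because the derivative at a zero coordinate is infinite. We use the same formula for letters outside the support of $U$. Then $V$ is regular and has the form (4), so the decoders are $(V,r)$-certified.

For fixed $0<\theta<1$, let $V_\theta\equiv(1-\theta)V+\theta W$. The error probability of each codeword over $V_\theta$ is at most
$$\frac{nD(V_\theta\|W|U_n)+\log2}{n[E-o(1)]}\le1-\frac\theta2,$$
where the first bound comes from data processing and the second from convexity of divergence. Since $V_\theta\le(1+\theta/\min V)V$, decoding over $V$ is correct with probability at least $(\theta/2)e^{-n\theta/\min V}$. The rate is at least $I(U_n,V)-o(1)$. For small $\theta$, this contradicts Theorem 1(a) for $V$. ∎

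### C. Proof of Theorem 3

For (a), the minimizer in $E_X(R)$ is $\mu_s\propto\mu_X^s$, where $0<s<1$ and $H(\mu_s)=R$. Let $W$ and $V$ be the additive channels with noise $\mu_X$ and $\mu_s$. Both are regular. The rate of $\mathcal C_A(0)$ is at least $\log|\mathcal X|-R=\mathrm{Cap}(V)$, and its decoder is $(V,r)$-certified by Example 3.

If (a) fails, there is a sequence with $\log r=o(n)$ and maximal error at most $e^{-n[E_X(R)-o(1)]}$ over $W$. The distance and change-of-channel arguments of Section VI-B apply, since every row has divergence $D(\mu_s\|\mu_X)=E_X(R)$. They contradict Theorem 1(b) for $V$.

For (b), choose $\delta>0$ so that a Hamming ball of radius $\delta n$ has at most $e^{nH(X)/2}$ words. By (2), the code $\mathcal C_A(0)$ has distance at least $\delta n$ with probability tending to one. Its rate is at least $\mathrm{Cap}(W)-\gamma$. For small $\gamma$, Theorem 1(b) applies. ∎

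### D. Proof of Theorem 4

Choose $\delta>0$ so that a ball of radius $\delta n$ has at most $e^{nH(X|Y)/2}$ words. Call $x$ *isolated* if its coset has no other word in that ball. By (2), the source word is isolated with probability tending to one.

Let $W\equiv\mu_{Y|X}$, let $\gamma_0$ be the constant of Theorem 1, and put $\gamma\equiv\min\{\gamma_0,I(X;Y)\}/4$. With probability tending to one, the type $U$ of the source word satisfies
$$|H(U)-H(X)|+|I(U,W)-I(X;Y)|\le\gamma.$$

For such a type, let $\mathcal C_{c,U}$ be the set of isolated words in $\mathcal C_A(c)\cap\mathcal T_U$. The sets with fewer than $|\mathcal T_U|e^{-n[H(X|Y)+2\gamma]}$ words have total probability at most $e^{-\gamma n}$. Every other set has at least two words, distance at least $\delta n$, and rate at least $I(U,W)-4\gamma$. The source word is conditionally uniform on it. By Theorem 1(a), the conditional probability of correct decoding is at most $e^{-\gamma_0n}$. ∎

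## VII. Conclusion

For regular channels and the corresponding sources, the performance of exact maximum-likelihood and minimum-entropy decoding cannot be retained by relaxations of subexponential size. The hash property and a positive error exponent each force linear distance after expurgation, and linear distance forces a gap to capacity under relaxed decoding. The size of this gap, and the best exponent available to relaxed decoders, remain undetermined.

## Appendix

This appendix proves Lemma 1. Apart from the notation for systems, its symbols are local.

### A. Standard Facts

**(F1)** [20] A function of $t$ independent variables with differences bounded by $K$ exceeds its mean by $\lambda$ with probability at most $e^{-2\lambda^2/(tK^2)}$. The same holds for the lower tail.

**(F2)** (Marton, see [20].) A law $P$ and a product law $P'$ on $\Omega^t$ have a coupling with expected Hamming distance at most $\sqrt{tD(P\|P')/2}$.

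**(F3)** [21, Chs. IV, IX, X] The Schatten norms $\|\cdot\|_q$ satisfy Hölder's inequality. For $Y,B\succeq0$, $0<a\le1$ and integers $j,k\ge1$, the inequalities of Ando and of Lieb and Thirring state that
$$\|(Y+B)^a-Y^a\|_k\le\|B^a\|_k,\qquad\operatorname{tr}(Y^{1/2}BY^{1/2})^j\le\operatorname{tr}Y^jB^j.$$

Let $w\in\{0,1\}^n$ have independent coordinates of mean $m\le1/2$. The functions $\chi_S(w)\equiv\prod_{j\in S}(w_j-m)/\sqrt{m(1-m)}$ form an orthonormal basis. For a matrix function $H=\sum_SH_S\chi_S$, let $H^{\le l}$ and $H^{>l}$ be its parts of degree at most $l$ and above $l$. Let $N_s(H)\equiv(\mathbb E\|H(w)\|_2^s)^{1/s}$.

**(F4)** (Hypercontractivity [22, Ch. 10].) For $s>2$ and $\rho_s\equiv\sqrt{s-1}\,m^{1/s-1/2}$,
$$N_s(H)^2\le\sum_S\rho_s^{2|S|}\|H_S\|_2^2.$$
The matrix form follows from the scalar form by the triangle inequality in $L^{s/2}$.

**Lemma 2** (cf. [18], [19])**.**

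(a) If affine functions $\phi_y$ are nonnegative on a relaxation of $\mathcal C$ of size $r$, then the matrix $\phi_y(x)$, $x\in\mathcal C$, has psd rank at most $r+1$.

(b) A matrix with finitely many columns, entries in $[0,K]$ and psd rank at most $r$ has a factorization of size at most $r$ with $\operatorname{tr}\mathsf A\le1$ and $\operatorname{tr}\mathsf B\le rK$.

*Proof.* (a) Restrict the program to the range of a feasible matrix of maximal rank. It is then strictly feasible. By semidefinite duality, $\phi_y$ equals $\operatorname{tr}(\mathsf A_yZ)+c_y$ at every feasible $Z$, for some $\mathsf A_y\succeq0$ and $c_y\ge0$.

(b) Restrict to the joint range of the matrices $\mathsf B$, and choose the matrix of maximal determinant in their convex hull. After a congruence it is the identity. Then $\operatorname{tr}\mathsf A\le K$, and first-order optimality gives $\operatorname{tr}\mathsf B\le r$. Rescale by $K$. ∎

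### B. Square Roots of Low Degree

Fix $0<m\le1/2$. For an integer $k$, let
$$q\equiv k/(k-1),\qquad p\equiv e^{-k^4},\qquad\epsilon\equiv mp.$$
The next two lemmas hold for all $k$ larger than a number depending only on $m$.

**Lemma 3.** Let $P,Q\succeq0$ satisfy $\|P\|_q,\|Q\|_q\le1$, and let $T\equiv((1-p)P+pQ)^{1/2}-P^{1/2}$. Then
$$\left\|(1-\epsilon)P+\epsilon Q+\epsilon^{1/q}T^2/p\right\|_q\le1+\epsilon e^{-k^2/4}.$$

*Proof.* Let $S\equiv((1-p)P)^{1/2}$, $R\equiv(S^2+pQ)^{1/2}-S$ and $Z\equiv R^2/p$. Operator monotonicity of the square root gives $R\succeq0$. We have $pQ=SR+RS+R^2$. In an eigenbasis of $R$,
$$pQ_{jj}=2S_{jj}R_{jj}+R_{jj}^2,\qquad\sum_jQ_{jj}^q\le1.\tag{7}$$
In particular, $Z_{jj}\le Q_{jj}$ and $\zeta\equiv\operatorname{tr}Z^q\le1$.

Also $T=R-cS$ with $c=(1-p)^{-1/2}-1\le p$. Hence $T^2=pZ-cp(Q-Z)+c^2S^2$, and
$$\|T^2/p-Z\|_q\le3p.\tag{8}$$

Let $a\equiv q-1=1/(k-1)$, $Y\equiv(1-\epsilon)P$, $G\equiv Y^a$ and $H\equiv Z^a$. Then $\operatorname{tr}G^k\le1$ and $\operatorname{tr}H^k=\zeta$. Since $2a\le1$, concavity gives $G_{jj}\le(2S_{jj})^{2a}$. From (7),
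$$\operatorname{tr}HQ\ge\zeta,\qquad\operatorname{tr}GZ\le\frac1p\sum_j(2S_{jj}R_{jj})^{2a}(R_{jj}^2)^{1-a}\le p^a.\tag{9}$$
Next,
$$\|GH\|_{k/2}\le\|G^{a/2}H^{1/2}\|_{2(k-1)}\le(\operatorname{tr}GZ)^{a/2}\le p^{a^2/2},$$
where the first inequality comes from Hölder's inequality for $G^{1-a/2}\cdot G^{a/2}H^{1/2}\cdot H^{1/2}$, and the second from the Lieb–Thirring inequality.

Every mixed term of $\operatorname{tr}(G+H)^k$ contains $GH$ after a cyclic shift. Hölder's inequality therefore gives $\operatorname{tr}(G+H)^k\le1+\zeta+2^kp^{a^2/2}$. Young's inequality gives $q\operatorname{tr}(G+H)Q\le1+a\operatorname{tr}(G+H)^k$. With (9), we obtain
$$q\operatorname{tr}GQ\le q-\zeta+2^kp^{a^2/2}.\tag{10}$$

For $B\succeq0$, the inequalities of Hölder and Ando give
$$\frac{d}{d\theta}\operatorname{tr}(Y+\theta B)^q\le q\operatorname{tr}GB+q\theta^a\operatorname{tr}B^q.$$
Take $B\equiv\epsilon Q+\epsilon^{1/q}Z$, for which $\operatorname{tr}B^q\le\epsilon(\zeta^{1/q}+\epsilon^{1/k})^q\le\epsilon(\zeta+4\epsilon^{1/k})$. Integration over $[0,1]$, together with (9) and (10), yields
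$$\begin{aligned}\operatorname{tr}(Y+B)^q&\le(1-\epsilon)^q+\epsilon\left(q-\zeta+2^kp^{a^2/2}\right)+q\epsilon^{1/q}p^a+\epsilon\left(\zeta+4\epsilon^{1/k}\right)\\&\le1+\epsilon\,O\!\left(2^ke^{-k^2/2}\right),\end{aligned}$$
where the last inequality uses $a-1/k\ge1/k^2$. The lemma follows from this and (8). ∎

Let $\xi$ be obtained from $w$ by keeping each 1 independently with probability $p$.

**Lemma 4.** Let $\mathsf A(\xi)\succeq0$ be $r\times r$ matrices of trace at most 1. Put $F(w)\equiv\mathbb E[\mathsf A(\xi)|w]$ and $l\equiv(1-m)^{k/2}\epsilon n$. Then there is a matrix function $V$ with $F=V^{\top}V$ and
$$N_2(V^{>l})^2\le r(1-m)^{l/3}.$$

*Proof.* Let $\lambda\equiv1+\epsilon^{-1/k}/(1-m)$. We show by induction on $n$ that there is a block matrix $\Gamma\succeq0$ with
$$F=\sum_{S,S'}\lambda^{-(|S|+|S'|)/2}\chi_S\chi_{S'}\Gamma_{S,S'},\qquad\|\Gamma\|_q\le\left(1+\epsilon e^{-k^2/4}\right)^n.$$
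For $n=0$, take $\Gamma=\mathsf A$.

For the inductive step, let $P$ and $Q$ be the matrices obtained by fixing $\xi_n=0$ and $\xi_n=1$. The restrictions of $F$ to $w_n=0$ and $w_n=1$ are represented by $P_0\equiv P$ and $P_1\equiv(1-p)P+pQ$. Write $P_{w_n}^{1/2}=K_0+\chi_{\{n\}}K_1$, and put $K\equiv(K_0\ \ \sqrt\lambda K_1)$.

Then $\Gamma\equiv K^{\top}K$ represents $F$. Its nonzero eigenvalues are those of
$$K_0^2+\lambda K_1^2=(1-\epsilon)P+\epsilon Q+\epsilon^{1/q}\left(P_1^{1/2}-P_0^{1/2}\right)^2/p.$$
Lemma 3, after rescaling, completes the induction.

A Gram factorization of $\Gamma$ gives $V$ with $\|V_S\|_2^2=\lambda^{-|S|}\operatorname{tr}\Gamma_{S,S}$. Put $\theta\equiv(1-m)^{k/2}$, so that $n\lambda^{-k}\le l\theta$. Then
$$N_2(V^{>l})^2\le\|\Gamma\|_q\Big(r\sum_{j>l}\binom nj\lambda^{-jk}\Big)^{1/k}\le r\exp\!\left(le^{-k^2/4}/\theta\right)(e\theta)^{l/k},$$
where the first inequality is Hölder's and the second uses $\sum_{j>l}(l\theta)^j/j!\le(e\theta)^l$. The right side is at most $r(1-m)^{l/3}$ for large $k$. ∎

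### C. Nearly Orthogonal Families

Inner products of functions on $\Omega$ are taken in $L^2(\pi)$, and $\pi f$ denotes the mean of $f$.

**Lemma 5.** For $M\ge1$, $\kappa>0$ and $0<\eta<1$, there is $\varepsilon_*>0$ with the following property. Consider a sequence, with $t\to\infty$, of the following data:

- a finite space $(\Omega,\pi)$ with $\log|\Omega|=o(t)$;
- independent, identically distributed elements $x,x'$ of a finite set;
- functions $u_x:\Omega\to[-1,M]$, and uniformly bounded functions $f_x$ with $\pi f_x=0$;
- a number $0\le\lambda=O(1)$ and a family $\mathcal G$ of multisets.

Assume that

1. $\Pr(|\langle u_x,u_{x'}\rangle|>\varepsilon_*)=O(e^{-\kappa t})$;
2. for each $j\le t$, a multiset of $j$ independent samples lies outside $\mathcal G$ with probability at most $e^{-\kappa t}$;
3. the matrix $\lambda t-\sum_{\omega\in J}f_x(\omega)$, with rows $J\in\mathcal G$, is nonnegative and has psd rank $e^{o(t)}$.

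Then $(1-\eta)\mathbb E\langle u_x,f_x\rangle\le\lambda+o(1)$.

*Proof.* Put $m\equiv1/(M+1)$. Choose $s>2$ with $\rho_s\le(1-m)^{-1/12}$. Define $s'$ by $1/s+1/s'=1/2$, and put $\rho\equiv\rho_{s'}$. With the parameters of Lemma 4, let $n\equiv\lceil(1-\eta)t/\epsilon\rceil$. Since $l\log(n/l)=O(k^4(1-m)^{k/2}t)$, we can fix $k$ so large that
$$\left(e\rho^2M^2n/(2l)\right)^{2l}\le e^{\kappa t/2}\tag{11}$$
for large $t$. None of these choices depends on $\varepsilon_*$.

Let $K\equiv n\sup|f_x|=O(t)$. On all multisets of size at most $n$, consider the matrix
$$\lambda t+K\,\mathbf 1[J\notin\mathcal G]-\sum_{\omega\in J}f_x(\omega).$$
Its rows outside $\mathcal G$ are nonnegative combinations of the constant 1 and the $|\Omega|$ functions $x\mapsto K/n-f_x(\omega)$. Hence its psd rank is $e^{o(t)}$. By Lemma 2(b), it equals $\operatorname{tr}\mathsf A(J)\mathsf B(x)$ with $\operatorname{tr}\mathsf A\le1$ and $\operatorname{tr}\mathsf B\le e^{o(t)}$.

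Draw $\omega_1,\dots,\omega_n$ independently from $\pi$, and let $J(\xi)\equiv\{\omega_j:\xi_j=1\}$. By assumption 2 and the Chernoff bound for $|J(\xi)|>t$, we have $\Pr(J(\xi)\notin\mathcal G)\le e^{-ct}$ for large $t$, where $c>0$ depends only on $\kappa$ and $\eta$. For fixed $\omega_1,\dots,\omega_n$, put
$$F(w)\equiv\mathbb E[\mathsf A(J(\xi))|w],\qquad\psi(w)\equiv\Pr(J(\xi)\notin\mathcal G|w).$$

Let $P_x$ be the product law under which $w_j$ has mean $m(1+u_x(\omega_j))\in[0,1]$. Define
$$\Lambda(H)\equiv\mathbb E_x\mathbb E_{w\sim P_x}\operatorname{tr}H^{\le2l}(w)\mathsf B(x)=\mathbb E_w\operatorname{tr}H(w)\Phi_{\mathsf B}(w),$$
where the last expectation is under the original law of $w$, and
$$\Phi_{\mathsf B}\equiv\sum_{|S|\le2l}\chi_S\Big(\frac m{1-m}\Big)^{|S|/2}\mathbb E_x\Big[\mathsf B(x)\prod_{j\in S}u_x(\omega_j)\Big].$$
Let $\Phi_1$ be the same function with $\mathsf B$ replaced by 1. For either function,
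$$\mathbb E_\omega N_{s'}(\Phi)^2\le e^{o(t)}\sum_{j\le2l}\binom nj\rho^{2j}\,\mathbb E|\langle u_x,u_{x'}\rangle|^j\le e^{\rho^2\varepsilon_*n+o(t)}.\tag{12}$$
The first inequality comes from (F4) and the fact that $\mathsf B$ does not depend on the samples. The second comes from assumption 1 and (11).

We evaluate $\Lambda(F)$ in two ways. First,
$$\operatorname{tr}F(w)\mathsf B(x)=\lambda t-p\sum_jw_jf_x(\omega_j)+K\psi(w).$$
Truncation preserves the affine part. Therefore
$$\mathbb E_\omega\Lambda(F)=\lambda t-\epsilon n\,\mathbb E\langle u_x,f_x\rangle+K\,\mathbb E[\psi\Phi_1].\tag{13}$$
By the Cauchy–Schwarz inequality and (12), the last term has absolute value at most $e^{-ct/2+\rho^2\varepsilon_*n/2+o(t)}$.

Second, take $V$ from Lemma 4, and write $V_0\equiv V^{\le l}$ and $V_1\equiv V^{>l}$. The function $V_0^{\top}V_0$ is positive semidefinite and has degree at most $2l$, so $\Lambda(V_0^{\top}V_0)\ge0$. Moreover,
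$$F-V_0^{\top}V_0=V^{\top}V_1+V_1^{\top}V_0,\qquad\|V(w)\|_2\le1,\qquad N_s(V_0)\le\rho_s^l.$$
Hölder's inequality and Lemma 4 give
$$\Lambda(F)\ge-2\rho_s^lN_2(V_1)N_{s'}(\Phi_{\mathsf B})\ge-e^{o(t)}(1-m)^{l/12}N_{s'}(\Phi_{\mathsf B}).\tag{14}$$

The ratios $l/t$ and $n/t$ tend to positive constants. For sufficiently small $\varepsilon_*$, the last term of (13) and the mean of the right side of (14) both tend to zero. The lemma follows. ∎

### D. Proof of Lemma 1

For a system, let $e_x\in L^2(\pi;\mathbb R^{\mathcal X})$ be the function whose value at $\omega$ is the unit vector of the letter $x(\omega)$. The *spread* of the system is $\min_{e}\max_x\|e_x-e\|^2\in[0,1]$. Put $f_x\equiv z_x-\pi z_x$.

Given the samples $J=\{\omega_1,\dots,\omega_t\}$, draw $X\in\mathcal Z$ with probability proportional to $e^{2s(x,J)}$. By (S2),
$$\mathbb E\left[e^{h(J)-s(X,J)}\,\middle|\,J\right]\le e^{2[h(J)-\max_xs(x,J)]}.$$
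Jensen's inequality then gives
$$\mathbb E[h(J)-s(X,J)]\le2\,\mathrm{gap}.\tag{15}$$
The samples are exchangeable given $X$. Replacing one sample changes $\Pr(X=x|J)$ by a factor of at most $K_L\equiv e^{8L}$. Consequently, given $X$ and any other samples, the law of one sample has density in $[1/K_L,K_L]$ with respect to $\pi$.

**Lemma 6.** There is $\varepsilon_0\in(0,1)$, depending only on $|\mathcal X|,L,\sigma$, with the following property. Fix $d>0$ and put $\kappa\equiv d^2/(8L^2)$. Consider a sequence of systems with $t\to\infty$, $\log r+\log|\Omega|=o(t)$, and
$$\mathbb E[h(J)-s(X,J)]+\mathbb E|s(X,J)-\bar s(X)-dt|=o(t).\tag{16}$$
Let $v_x\equiv e_x-e_*$, where $e_*$ is such that all $\|v_x\|\le1$. Call $x'$ a *neighbor* of $x$ if $|\langle v_x,v_{x'}\rangle|>\varepsilon_0$. Then eventually, with probability at least $1/2$, the word $X$ has at least $e^{\kappa t}$ neighbors of deficit at most $5Lt$.

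It is essential that $\varepsilon_0$ does not depend on $d$.

*Proof.* By (16) and (F1), there is $\zeta\to0$ such that the event
$$h(J)-s(X,J)\le\zeta t,\qquad|s(X,J)-\bar s(X)-dt|\le\zeta t,\qquad|h(J)-\mathbb Eh|\le\zeta t$$
has probability tending to one. Let $\mu$ be the law of $X$. Let $\mathcal Z_1$ be the set of $x$ for which this event has probability at least $1/2$ given $X=x$. Then $\mu(\mathcal Z_1)\to1$. Eventually every $x\in\mathcal Z_1$ satisfies
$$\mu(x)\le e^{-2\kappa t},\qquad\bar s(x)\ge\mathbb Eh-(d+3\zeta)t,\qquad\max_{|J|=t}[h(J)-s(x,J)]\le5Lt.\tag{17}$$
The first bound comes from $\mu(x)\le2e^{-(d-\zeta)^2t/(2L^2)}$, which follows from (F1). The third holds because replacing a sample changes a deficit by at most $4L$.

Let $\mathcal B$ consist of those $x\in\mathcal Z_1$ whose neighbors in $\mathcal Z_1$ have total mass at most $e^{-\kappa t}$. By (17), every word of $\mathcal Z_1\setminus\mathcal B$ has the required neighbors. It suffices to rule out a subsequence with $\mu(\mathcal B)\ge1/4$. Along such a subsequence, let $x,x'$ be independent with law $\mu(\cdot|\mathcal B)$. They are neighbors with probability at most $4e^{-\kappa t}$.

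*Linear images.* Let $T$ be a linear map of norm at most 1 into a Hilbert space. Let $j$ be the largest even integer with $\varepsilon_0^j\ge e^{-\kappa t}$. Then
$$\mathbb E\langle Tv_x,Tv_{x'}\rangle^j=\|T^{\otimes j}\mathbb Ev_x^{\otimes j}\|^2\le\mathbb E\langle v_x,v_{x'}\rangle^j\le5\varepsilon_0^j.$$
By Markov's inequality, $|\langle Tv_x,Tv_{x'}\rangle|\le\sqrt{\varepsilon_0}$ except with probability $O(e^{-\kappa t/2})$. Also $\|\mathbb Ev_x\|^2=\mathbb E\langle v_x,v_{x'}\rangle\le4\varepsilon_0$ eventually. Hence every linear map $T$ satisfies
$$\Pr\left(|\langle T(e_x-\mathbb Ee_x),T(e_{x'}-\mathbb Ee_x)\rangle|>7\|T\|^2\sqrt{\varepsilon_0}\right)=O(e^{-\kappa t/2}).\tag{18}$$

*The certificate.* For $|J|\le t$, let $\tilde h(J)$ be the mean of $h$ after $J$ is completed by $t-|J|$ independent samples. By averaging (S3), the matrix $\tilde h(J)-\bar s(x)-\sum_{\omega\in J}f_x(\omega)$ has psd rank at most $r$. For fixed $\theta>0$, let
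$$\mathcal G\equiv\{J:|J|\le t,\ \tilde h(J)\le\mathbb Eh+\theta dt\}.$$
By (F1), any $j\le t$ independent samples lie outside $\mathcal G$ with probability at most $e^{-\theta^2d^2t/(2L^2)}$. By (17), the matrix
$$(1+2\theta)dt-\sum_{\omega\in J}f_x(\omega)\tag{19}$$
eventually has psd rank at most $r+2$ on $\mathcal G\times\mathcal B$. Indeed, it exceeds the previous matrix by a nonnegative function of $J$ plus a nonnegative function of $x$.

We now contradict Lemma 5. The threshold $d_0$ is chosen in the first case.

*Case 1: $d\le d_0$.* Put $\hat f_x\equiv f_x-\mathbb Ef_x$, so that $|\hat f_x|\le4L$ and $\pi\hat f_x=0$. By (S1) and (17), eventually
$$\mathbb E\langle\hat f_x,f_x\rangle=\tfrac12\mathbb E\|f_x-f_{x'}\|^2\ge\sigma/3.$$
Let $a\equiv\sigma/(200L^3)$, $c\equiv a\sigma/50$, $k\equiv\lfloor c^2/d^2\rfloor$ and $t'\equiv\lfloor t/k\rfloor$. We require $d_0\le c$. On $(\Omega^k,\pi^k)$, define
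$$F_x\equiv k^{-1/2}\sum_{j\le k}f_x(\omega_j),\qquad\hat F_x\equiv k^{-1/2}\sum_{j\le k}\hat f_x(\omega_j),\qquad u_x\equiv\sin(a\hat F_x).$$
We have $|\sin y-y|\le y^2$, $\pi^k\hat F_x^4\le3(4L)^4$ and $\pi^kF_x^2\le L^2$. Therefore
$$\mathbb E\langle u_x,F_x\rangle\ge a\sigma/3-28a^2L^3\ge a\sigma/6.$$

For functions $\phi$ with $\pi\phi=0$ and $|\phi|\le8L$, Taylor expansion gives
$$\left(\pi e^{ia\phi/\sqrt k}\right)^k=e^{-a^2\|\phi\|^2/2}+O(k^{-1/2})$$
uniformly. Applying this to $\hat f_x\pm\hat f_{x'}$ yields
$$|\langle u_x,u_{x'}\rangle|\le a^2|\langle\hat f_x,\hat f_{x'}\rangle|+O(k^{-1/2}).\tag{20}$$

Take $\varepsilon_*$ from Lemma 5 for $M=1$, exponent $c^2/(32L^2)$ and $\eta=1/2$. The function $f_x$ is a linear image of $e_x$ under a map of norm at most $L\sqrt{|\mathcal X|}$, and $d^2t\ge c^2t'/2$. By (18) and (20), assumption 1 of Lemma 5 holds with sample size $t'$ when $d_0$ and $\varepsilon_0$ are small in terms of $|\mathcal X|,L,\sigma$.

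Take $\theta=1$ and divide (19) by $\sqrt k$. Then assumptions 2 and 3 hold for $F_x$, with $\lambda\le3c+o(1)$. Lemma 5 gives $a\sigma/12\le3a\sigma/50$, which is false.

*Case 2: $d>d_0$.* Let $p_x$ be the density of $\omega_1$ given $X=x$, and put $\bar p\equiv\mathbb Ep_x$. Then $\bar p\pi$ is the law of each sample given $X\in\mathcal B$. Superadditivity of divergence from a product law gives $tD(\bar p\pi\|\pi)\le\log4$, so $\pi|\bar p-1|\to0$.

Let $\phi(\omega,a)\equiv\mathbb E[p_x(\omega)|x(\omega)=a]$, with value 1 if the condition has probability zero. Put $\upsilon\equiv K_L^{-2}$ and
$$u_x(\omega)\equiv(1+\upsilon)\left[\frac{\phi(\omega,x(\omega))}{\bar p(\omega)}-1\right]\in[-1,2K_L^2].$$
This function has the form $T(e_x-\mathbb Ee_x)$ with $\|T\|\le2K_L^2\sqrt{|\mathcal X|}$. By (18),
$$|\langle u_x,u_{x'}\rangle|\le\varepsilon_1\equiv28K_L^4|\mathcal X|\sqrt{\varepsilon_0}$$
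except with probability $O(e^{-\kappa t/2})$. Moreover,
$$\mathbb E\langle u_x,z_x\rangle=(1+\upsilon)\mathbb E\langle p_x-1,z_x\rangle+o(1)=(1+\upsilon)d+o(1).$$
The first equality holds because $z_x(\omega)$ depends on $x$ only through $x(\omega)$, and $\pi|\bar p-1|\to0$. The second comes from exchangeability, (16) and $\mu(\mathcal B)\ge1/4$.

We also have
$$\mathbb E(\pi u_x)^2\le\|\mathbb E\,u_x\otimes u_x\|=\left(\mathbb E\langle u_x,u_{x'}\rangle^2\right)^{1/2}\le\varepsilon_1+o(1).$$
For $\varepsilon_0$ small in terms of $d_0,|\mathcal X|,L$, it follows that
$$\mathbb E\langle u_x,f_x\rangle\ge(1+\upsilon)d-L\sqrt{\varepsilon_1}-o(1)\ge(1+\upsilon/2)d.$$

Take $\theta=\eta=\upsilon/10$. Both probability exponents are bounded below in terms of $d_0$ and $L$. Thus Lemma 5 applies to (19) for a sufficiently small $\varepsilon_0$ independent of $d$. It gives $(1-\upsilon/10)(1+\upsilon/2)\le1+\upsilon/5$, which is false. ∎

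**Lemma 7.** Consider a sequence of systems, constants $c,\kappa,K>0$, and numbers $l\to\infty$ with $l=o(t)$. Assume that, with probability at least $c$, at least $e^{\kappa l}$ words have deficit at most $Kl$. Then the sets $\mathcal Z$ can be restricted so that $\mathrm{gap}=o(t)$ and $\liminf\mathrm{drift}/t>0$.

*Proof.* Put $\theta\equiv\min\{1,\kappa/(2K)\}$ and $d_1\equiv\theta e^{-4L}c\sigma/20$. Let
$$\mathcal Z_0\equiv\{x:\bar s(x)>\mathbb Eh-d_1t\}.$$
Suppose that some word outside $\mathcal Z_0$ has deficit at most $Kl$ with probability at least $c/2$. By (F1), the restriction to $\mathcal Z\setminus\mathcal Z_0$ has gap at most $Kl+O(\sqrt t)$. Its drift is at least $d_1t$, as required.

Otherwise, with probability at least $c/2$, the set $\mathcal Z_0$ contains $e^{\kappa l}$ words of deficit at most $Kl$. Let $G_J$ be the law on $\mathcal Z_0$ proportional to $e^{\theta s(x,J)}$. On that event, its atoms are at most $e^{-\kappa l/2}\le1/2$.

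Let $J'$ be obtained by replacing $\omega_1$ by an independent sample $\omega'$. Put $\phi(x)\equiv z_x(\omega_1)-z_x(\omega')$. Then
$$\mathbb E\,G_J[s(\cdot,J)-\bar s]=\frac t2\,\mathbb E\left[G_J\phi-G_{J'}\phi\right]\ge\frac{t\theta e^{-4L}}2\,\mathbb E\operatorname{Var}_{G_J}\phi\ge\frac{t\theta e^{-4L}c\sigma}{16}.$$
The equality comes from exchanging $\omega_1$ and $\omega'$. The first inequality comes from integrating the variance along the exponential tilt from $G_J$ to $G_{J'}$, whose densities relative to $G_J$ are at least $e^{-4L}$. The last inequality comes from the bound on atoms and from (S1), after averaging over $\omega'$.

The left side is at most $d_1t$, by $s\le h$ and the definition of $\mathcal Z_0$. This is a contradiction. ∎

*Proof of Lemma 1.* We show that a tight sequence of spread at most $\varrho$ yields one of spread at most $\varrho-\varepsilon_0^2$, with the same $\mathcal X,L,\sigma$. Since spreads lie in $[0,1]$, finitely many repetitions give a contradiction.

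*Step 1: equalizing the means.* With probability at least $1/2$, some word has deficit at most $2\,\mathrm{gap}<Lt$. Such a word satisfies $\mathbb Eh-\bar s(x)\le5Lt$. Classify words by the integer part of $\mathbb Eh-\bar s(x)$. One class contains such a word with probability at least $1/(10Lt+2)$. By (F1), the restriction to this class has gap at most $2\,\mathrm{gap}+O(\sqrt{t\log t})$.

Restrict to this class and pass to a subsequence. Then $\mathbb Eh-\bar s(x)=dt+o(t)$ uniformly in $x$, for a constant $d>0$. By (15) and (F1), condition (16) holds. Let $e_*$ be a center attaining the spread, and define neighbors with respect to it.

*Step 2: a scale at which the samples are nearly independent given $X$.* Let $t_0\equiv\lceil1+\mathrm{gap}+\log r+\log|\Omega|\rceil$. Choose integers $N\to\infty$ with $N^Nt_0\le t$. The function
$$\psi(j)\equiv\mathbb E\,D\left(P_{\omega_t|X,\omega_1,\dots,\omega_{t-j}}\,\|\,\pi\right),\qquad1\le j\le t,$$
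is nonincreasing and lies in $[0,8L]$. Hence some $t_1=N^it_0$, with $1\le i\le N$, satisfies $\psi(t_1/N)-\psi(t_1)\le8L/N$.

Condition on $X$ and the first $t-t_1$ samples. Let $P$ be the law of the remaining samples, and let $p$ be their common marginal. The chain rule and exchangeability give
$$\mathbb E\,D(P\|p^{t_1})=\sum_{j=1}^{t_1}[\psi(j)-\psi(t_1)]\le16Lt_1/N.$$
By (F2), these samples can be coupled with conditionally independent samples from $p$, with at most $t_1\sqrt{8L/N}$ disagreements on average.

*Step 3: finding neighbors.* Let $t_2\equiv\lfloor t_1N^{-1/4}\rfloor$, so that $t_0=o(t_2)$ and $t_2=o(t_1)$. Given $X$ and the multiset $J$, the last $t_2$ samples are drawn from $J$ without replacement. Thus (16) implies
$$\mathbb E\Big|\sum_{j>t-t_2}f_X(\omega_j)-dt_2\Big|\le L\sqrt{t_2}+o(t_2).$$

By this bound, (15) and Markov's inequality, fixing the first $t-t_2$ samples gives a system of sample size $t_2$ that satisfies (16). This holds uniformly outside an event of vanishing probability. Lemma 6 applies uniformly to these systems, since otherwise we could select a sequence that violates it. Hence, with probability at least $1/3$, the word $X$ has at least $e^{\kappa t_2}$ neighbors of deficit at most $5Lt_2$.

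The coupling of Step 2 has $o(t_2)$ disagreements on average. Replace the last $t_1$ samples by the coupled ones. With probability at least $1/4$, the word $X$ still has at least $e^{\kappa t_2}$ neighbors of deficit at most $6Lt_2$.

*Step 4: the new system.* Since $p\ge\pi/K_L$, each coupled sample can be generated from $\pi$ with probability $1/K_L$, and from a residual law otherwise. With probability tending to one, the number $t_3$ of samples generated from $\pi$ is at least $t_1/(2K_L)$.

Fix $X$, the first $t-t_1$ samples, these choices, and the residual samples. We can do so in such a way that $t_3\ge t_1/(2K_L)$ and the event of Step 3 has conditional probability at least $1/5$. The remaining $t_3$ samples are independent with law $\pi$.

For one choice of sign, the set
$$\mathcal Z'\equiv\{x:\pm\langle v_X,v_x\rangle>\varepsilon_0\}$$
contains at least $e^{\kappa t_2}/2$ words of deficit at most $6Lt_2$, with probability at least $1/10$. We have $t_2=o(t_3)$ and $\log r+\log|\Omega|=o(t_3)$. By Lemma 7, subsets of the sets $\mathcal Z'$ form a tight sequence with sample size $t_3$.

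Finally, every $x\in\mathcal Z'$ satisfies
$$\|v_x\mp\varepsilon_0v_X\|^2\le\varrho-2\varepsilon_0^2+\varepsilon_0^2.$$
The new sequence therefore has spread at most $\varrho-\varepsilon_0^2$. ∎
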